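# Any-Order ListMLE: Evaluating the Plackett-Luce Chain Rule in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Position-aware ListMLE is motivated by the observation that the Plackett-Luce probability of a ranking can be factorized along any order of the positions. However, the method only uses the top-down factors. This paper asks whether the other factors can be computed. Doing so requires the probability that given objects occupy given positions, for which known general methods take exponential time. We give a deterministic algorithm with relative error $\varepsilon$ and running time $n^{O(\log^2(n/\varepsilon))}$, up to a polynomial in the input length. It assumes nothing about the scores or the positions, and it yields an exact sampler for the remaining positions. We also prove two limits. Exact evaluation is #P-hard, even for small integer weights. If each object may be restricted to two positions instead of one, even an exponentially coarse approximation is NP-hard.

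## 1 INTRODUCTION

Probability distributions on permutations are a basic tool in learning to rank. A ranking function scores the objects, the scores define a distribution, and training makes the observed lists likely. ListMLE [18] does this with the Plackett-Luce model, which fills the positions from top to bottom.

Lan et al. [11] observed that the chain rule can reveal the positions of this model in any order without changing the product. They concluded that ListMLE favors no position, and they obtained position-aware ListMLE (p-ListMLE) by weighting the top-down factors. Their observation raises a question: *can the factors of the other decompositions be computed?* The same computation is needed for the likelihood of a list in which only some positions were recorded, and for completing such a list.

In the literature, only special cases are known to be tractable. The probability that one object takes one position can be computed numerically for thousands of objects [8]. Observations at the two ends of the list reduce to one-dimensional integrals [13]. For scattered positions, the closest tools compute joint distributions of order statistics [1, 4, 5], and for distinct scores their cost is exponential in the number of positions. Such distributions can be expressed through permanents [1], which have a randomized polynomial-time approximation [9]. However, here the permanent must also be integrated over up to $n$ latent variables. Deterministic methods for matrices of low rank [2] or with bounded entry ratios [3] do not apply either. We know of no earlier subexponential algorithm for the general problem, even a randomized one.

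We solve the problem by computing the permanent and the integral in a single sweep. The contributions are as follows.

(1) We approximate every factor of every decomposition in deterministic quasi-polynomial time, for arbitrary scores (Theorem 1).

(2) We prove that exact evaluation is #P-hard (Theorem 2).

(3) We prove that approximation becomes NP-hard when objects may be restricted to two positions (Theorem 3).

Section 2 gives backgrounds, and Section 3 shows why two simple approaches fail. Sections 4 and 5 present the algorithm and its analysis. Section 6 proves the hardness results, and Section 7 concludes.

## 2 BACKGROUNDS

### 2.1 Plackett-Luce Model

There are $n\ge2$ objects. A ranking function $f$ gives object $a$ the weight $w_a=\exp f(x_a)$. Algorithms receive the weights as positive rationals in binary. In a ranking $\mathbf y$, the position of object $a$ is $y_a$. The model is

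$$P(\mathbf y)=\frac{\prod_a w_a}{\prod_{p=1}^n W_p},\qquad W_p=\sum_{a:\,y_a\ge p}w_a. \tag{1}$$

We write $W=W_1$ for the total weight.

We use the classical exponential representation (see [19]). Let $X_a$ be independent exponential times with rates $w_a$, and let $\mathbf y$ rank the objects by increasing time. Denote the sorted times by $X_{(p)}$, with $X_{(0)}=0$, and put $E_p=W_p(X_{(p)}-X_{(p-1)})$. Then

$$\sum_a w_aX_a=\sum_pE_p. \tag{2}$$

By a change of variables, $(\mathbf y,E)$ has density $P(\mathbf y)\prod_pe^{-E_p}$. Hence $\mathbf y$ has law (1), and the $E_p$ are independent standard exponentials, independent of $\mathbf y$.

### 2.2 Any-Order Decompositions

**Definition 1.** *A pinning $\Pi$ assigns some of the objects to distinct positions. The other objects and positions are free. A completion is a ranking that agrees with $\Pi$, and $P(\Pi)$ is the total probability of the completions.*

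Fix a ranking $\mathbf y$ and an order $(i_1,\dots,i_n)$ of the positions. Let $\Pi_j$ pin the objects that $\mathbf y$ places at $i_1,\dots,i_j$. The decomposition in Eq. (8) of [11] is

$$P(\mathbf y)=\prod_{j=1}^n\frac{P(\Pi_j)}{P(\Pi_{j-1})}. \tag{3}$$

For a nonnegative decreasing function $\alpha$ with $\alpha(n+1)=0$, the corresponding loss is

$$\mathcal L=-\sum_{j=1}^n\alpha(j)\log\frac{P(\Pi_j)}{P(\Pi_{j-1})}=-\sum_{j=1}^n\big(\alpha(j)-\alpha(j+1)\big)\log P(\Pi_j). \tag{4}$$

The order $(1,\dots,n)$ gives p-ListMLE. The model is the same for every order. This distinguishes (3) from the extended Plackett-Luce model [14], which applies softmax choices in another order and thereby changes the distribution.

## 3 Motivations

### 3.1 A Case Study

One might expect the free objects to follow a Plackett-Luce model with their original weights. Take weights $(4,2,1)$ and pin the second object at position 2. The two completions have probabilities

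$$\frac47\cdot\frac23=\frac8{21}\qquad\text{and}\qquad\frac17\cdot\frac26=\frac1{21}.$$

Their odds are $8:1$, whereas the free weights give $4:1$.

### 3.2 A Theoretical Obstacle

A second approach is to sample completions with a local Markov chain. This also fails.

**Proposition 1.** *There are arbitrarily large instances, with all free weights in $\{1,2\}$, with the following property. Every Markov chain on completions that swaps at most two objects per step and has stationary law $P(\cdot\mid\Pi)$ has mixing time $e^{\Omega(n)}$.*

*Proof.* Let $k$ be even and $H=2^{100}k$. There are $k$ free objects of weight 1 and $H$ of weight 2. From top to bottom, the list has $H$ free positions, one pin of weight $n^2$, then $100k$ pins of weight $n^{-2}$, and finally $k$ free positions. Let $q$ count the objects of weight 2 in the last $k$ positions.

The product of $W_p$ over the first $H+1$ positions is $n^{2(H+1)}$ times a number in $[1,e^2]$. Over the light pins it is $(k+q)^{100k}$ times a number in $[1,e]$. Over the last $k$ positions it is $k!$ times a number in $[1,2^k]$.

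There are $H!\,k!\binom Hq\binom kq$ completions with a given $q$, and $2^{100q}\le\binom Hq\le2^{100q}e^k$. Therefore, for a constant $C$ independent of $q$,

$$P(q\mid\Pi)=C\gamma_q\left(\frac{2^{q/k}}{1+q/k}\right)^{100k},\qquad e^{-3}2^{-k}\le\gamma_q\le(2e)^k.$$

The probability of $q=k/2$ is thus at most $e^3\big(4e(8/9)^{50}\big)^k\le e^{3-3k}$ times that of $q=0$, and likewise for $q=k$.

A swap changes $q$ by at most one. One of the sets $\{q<k/2\}$ and $\{q>k/2\}$ has probability at most $1/2$, and its stationary outflow is at most $e^{3-3k}$ times its probability. By the bottleneck bound [12, Chapter 7], the mixing time is at least $e^{3k-3}/4$. □

## 4 Any-Order Evaluation

Fix $\Pi$ and $0<\varepsilon<1$. We may assume that there are $N\ge1$ free objects. Set

$$\delta=\varepsilon/10,\qquad K=n/\delta,\qquad L=\lceil\log_2(n^2/\delta)\rceil,\qquad d=3L.$$

Then $n^2e^{-L}\le\delta$ and $L\ge2$.

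### 4.1 A Sum of Permanents

Let $\eta$ be the largest power of two that is at most $K^{-2}$, and define the grid

$$F=\{(1+m\eta)2^h:\ m,h\in\mathbb Z,\ 0\le m<1/\eta\}.$$

If $s^-$ is the predecessor of $s$ in $F$, then

$$\eta s/2\le s-s^-\le\eta s^-. \tag{5}$$

We round every weight up to $F$. By (1), this changes every probability by a factor of at most $(1+\eta)^n\le e^\delta$ in either direction. From now on, $w$ and $P$ refer to the rounded weights. Define

$$T=F\cap\left[\frac1{KW},\frac{2K}{\min_aw_a}\right],\qquad q_a(s)=w_a(s-s^-)e^{-w_as}.$$

A *timed completion* assigns distinct times $s_a\in T$ to all objects, so that sorting by time gives a completion of $\Pi$. Its *mass* is $\prod_aq_a(s_a)$. Let $Z$ be the total mass.

Number the free objects so that $w_1\ge\dots\ge w_N$. Call the free positions *slots*, and number them $1,\dots,N$ from the top. Let $t_1<\dots<t_N$ be their times, with $t_0=0$ and $t_{N+1}=\infty$. Summing over the assignments of free objects to slots gives

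$$Z=\sum_{\mathbf t}\Psi(\mathbf t)\operatorname{per}A(\mathbf t),\qquad A_{aj}=e^{-w_at_j},\qquad\Psi(\mathbf t)=\prod_{i=1}^{N+1}\psi_i(t_{i-1},t_i). \tag{6}$$

To define $\psi_i$, let $c_1,\dots,c_m$ be the pinned objects between slots $i-1$ and $i$, in order. Slots $0$ and $N+1$ stand for the ends of the list. Then $\psi_i(t_{i-1},t_i)$ is

$$\sum_{\substack{s_1,\dots,s_m\in T\\ t_{i-1}<s_1<\dots<s_m<t_i}}\ \prod_{l=1}^mq_{c_l}(s_l),$$

multiplied by $w_i(t_i-t_i^-)$ when $i\le N$. The sum equals 1 when $m=0$. Recursion on $l$ computes it in time polynomial in $n$ and $|T|$.

### 4.2 Summaries of Objects and Slots

We next represent functions $z\mapsto e^{-uz}$ by short vectors. Using coarser expansions farther from a reference point is the idea of the fast multipole method [7] and the fast Laplace transform [15]. We need a version with nonnegative coefficients and one-sided relative error.

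**Definition 2.** *For real $\xi$, the $\xi$-cells are the singleton $\{\xi\}$ and the maximal dyadic intervals $I=[m2^h,(m+1)2^h)$ satisfying $\inf I-\xi\ge|I|$. We write $\bar I=\sup I$.*

The cells partition $[\xi,\infty)$. If $\xi'\le\xi$, every $\xi$-cell lies in a $\xi'$-cell. For a point $u$ in a non-singleton cell $I$, maximality gives

$$|I|\le u-\xi<4|I|. \tag{7}$$

Consequently, there are at most three cells of each length. Moreover, $0\le\bar I-u\le u-\xi$ for every cell $I$ and every $u\in I$.

A *base point* is a pair $(\xi,\zeta)$. For a $\xi$-cell $I$ and an entire function $g$, define

$$R_{I,\zeta}\,g(z)=e^{-\bar Iz}\,\mathrm{Tay}_{d,\zeta}\big[e^{\bar Iz}g(z)\big],$$

where $\mathrm{Tay}_{d,\zeta}$ takes the Taylor polynomial of degree $d$ at $\zeta$. The result is a linear combination of the functions

$$\varphi_{I,k}(z)=e^{-\bar Iz}(z-\zeta)^k,\qquad0\le k\le d.$$

We call such a combination a *summary*, and we call $(I,k)$ a *label*. There are three operations.

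- To *encode* $u\ge\xi$, apply $R_{I,\zeta}$ to $e^{-uz}$, where $I$ contains $u$.
- To *move* a summary to a base point with $\xi'\le\xi$ and $\zeta'\ge\zeta$, apply $R_{I',\zeta'}$, where $I'$ is the $\xi'$-cell containing $I$.
- To *evaluate* a summary, substitute a value $z\ge\zeta$.

Moving is a linear map on coefficient vectors and does not require knowledge of $u$. Its entries are nonnegative, because $e^{(\bar I'-\bar I)z}(z-\zeta)^k$ has nonnegative Taylor coefficients at $\zeta'$. Encoding and evaluation also have nonnegative coefficients.

Given $\mathbf t$, define the thresholds

$$\omega_i=\max\big\{w_i,\ 2^{\lceil\log_2(1/t_i)\rceil}\big\}\in F,\qquad1\le i\le N,$$

with $\omega_0=\infty$ and $\omega_{N+1}=0$. They are nonincreasing. A free object $a$ *enters* at the step $r(a)=i$ for which $\omega_i\le w_a<\omega_{i-1}$. We define an approximation $B(\mathbf t)$ of $A(\mathbf t)$ as follows.

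- If $r(a)\le j$, encode $u=w_a$ at $(\omega_{r(a)},t_{r(a)})$. Move this *object summary* through the points $(\omega_i,t_i)$ up to $i=j$. Its value at $z=t_j$ is $B_{aj}$.
- If $r(a)>j$, encode $u=-t_j$ at $(-t_j,-\omega_j)$. Move this *slot summary* through the points $(-t_i,-\omega_i)$ up to $i=r(a)-1$. Its value at $z=-w_a$ is $B_{aj}$.

At $(\omega_i,t_i)$ we retain only the cells that meet $F\cap[\omega_i,2K\omega_i]$. An object summary in any other cell is replaced by zero. At $(-t_i,-\omega_i)$ we retain the cells that meet $-F$, which contain all slot summaries.

The algorithm outputs

$$\widehat Z=\sum_{\mathbf t}\Psi(\mathbf t)\operatorname{per}B(\mathbf t). \tag{8}$$

### 4.3 Summation As a Sequential Process

Introduce a variable $U_\ell$ for each retained object label and a variable $V_\ell$ for each retained slot label. A summary is then a linear form, and a move is a linear substitution. Evaluation at $z$ is performed by

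$$\partial^U_z=\sum_\ell\varphi_\ell(z)\frac{\partial}{\partial U_\ell}$$

for objects, and by the analogous operator $\partial^V_z$ for slots. Such polynomial representations of permanents appear in [2, 16].

Let $\langle a\rangle$ and $[j]$ denote the current summaries of object $a$ and slot $j$. For fixed $\mathbf t$, start with the polynomial $\Phi=1$.

**Step $i$, for $1\le i\le N$:**

(a) Move the $U$ variables to $(\omega_i,t_i)$.

(b) For each object $a$ entering at this step, in turn, encode it and replace $\Phi$ by $\langle a\rangle\Phi+\partial^V_{-w_a}\Phi$.

(c) Move the $V$ variables to $(-t_i,-\omega_i)$.

(d) Encode slot $i$ and replace $\Phi$ by $[i]\Phi+\partial^U_{t_i}\Phi$.

In Step 1 there is nothing to move, and the derivative in (b) is zero.

**Step $N+1$:** For each object $a$ entering at this step, replace $\Phi$ by $\partial^V_{-w_a}\Phi$. Then take the constant term.

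Step $i$ is a linear map $S_{i,t_{i-1},t_i}$ that depends on $\mathbf t$ only through $t_{i-1}$ and $t_i$. Its output variables depend only on $i$ and $t_i$. We can therefore sum over all time sequences by the recursion

$$\Phi_0[0]=1,\qquad\Phi_i[s]=\sum_{s'<s}\psi_i(s',s)\,S_{i,s',s}\Phi_{i-1}[s']. \tag{9}$$

Here $s\in T$ for $1\le i\le N$, and $s=\infty$ for $i=N+1$.

### 4.4 Case Revisit

The example in Section 3.1 has two free objects, now numbered 1 and 2. If both enter at Step 1, that step produces

$$[1]\langle1\rangle\langle2\rangle+B_{11}\langle2\rangle+B_{21}\langle1\rangle.$$

After Step 2, the constant term is $B_{11}B_{22}+B_{21}B_{12}$. The pinned object contributes through $\psi_2(t_1,t_2)$, which is the factor missing from the naive calculation.

## 5 Accuracy and Complexity of Any-Order Evaluation

**Theorem 1.** *For arbitrary positive rational weights, any pinning $\Pi$ and any $0<\varepsilon<1$, the probability $P(\Pi)$ can be computed deterministically with relative error at most $\varepsilon$ in time*

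$$n^{O(\log^2(n/\varepsilon))}\cdot\mathrm{poly}(\text{input length}).$$

The proof is based on four lemmas. The first three bound the error, and the fourth treats the computation.

### 5.1 Accuracy

**Lemma 1.** *We have $Z\le P(\Pi)$. The timed completions with $w_as_a\le2K$ for all objects $a$ have total mass at least $(1-3\delta)P(\Pi)$.*

*Proof.* By (5),

$$q_a(s)\le\Pr(s^-<X_a\le s)\le e^{\eta w_as^-}q_a(s). \tag{10}$$

Distinct rounded times determine the ranking, so the left inequality gives $Z\le P(\Pi)$.

Let $G$ be the event that every $E_p\ge1/K$ and $\sum_pE_p\le K$. It is independent of $\mathbf y$. A union bound and Markov's inequality give $\Pr(G)\ge1-2\delta$.

On $G$ we have $X_{(1)}\ge1/(KW)$, and (2) gives $w_aX_a\le K$. For $p<n$ we also have $X_{(p)}\le K/W_{p+1}$, and hence

$$X_{(p+1)}-X_{(p)}\ge\frac1{KW_{p+1}}\ge\eta X_{(p)}.$$

Rounding up to $F$ multiplies a time by less than $1+\eta$. On $G$, the rounded times $s_a$ are therefore distinct, belong to $T$, and satisfy $w_as_a\le2K$. They also satisfy $\sum_a\eta w_as_a^-\le\eta K\le\delta$.

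Apply (10) to the rounded vectors that arise when both $G$ and $\Pi$ hold. Their total mass is at least $e^{-\delta}(1-2\delta)P(\Pi)\ge(1-3\delta)P(\Pi)$. □

**Definition 3.** *Given $\mathbf t$, an object-slot pair $(a,j)$ is relevant if $w_at_j\le2K$ and*

$$(w_a-\omega_i)(t_j-t_i)\le L\qquad\text{for all }1\le i\le N. \tag{11}$$

**Lemma 2.** *The timed completions that use only relevant object-slot pairs have total mass at least $(1-4\delta)P(\Pi)$.*

*Proof.* Let $\sigma(a)$ be the slot of free object $a$. Exchanging the slots of $a$ and $a'$, with $\mathbf t$ fixed, multiplies the mass by the exponential of

$$(w_a-w_{a'})(t_{\sigma(a)}-t_{\sigma(a')}). \tag{12}$$

For each pair $\{a,a'\}$, the exchange is injective. Thus the timed completions in which (12) exceeds $L$ for some pair have mass at most $N^2e^{-L}Z\le\delta P(\Pi)$.

By Lemma 1, it remains to prove (11) for $j=\sigma(a)$ when all the quantities (12) are at most $L$. Only the cases in which the two factors of (11) have the same sign matter.

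Suppose both are positive. The objects $i,\dots,N$ cannot all occupy slots after $i$, so some $a'\ge i$ has $\sigma(a')\le i$. Then $w_{a'}\le\omega_i$ and $t_{\sigma(a')}\le t_i$. Hence the left side of (11) is at most (12).

Suppose both are negative and $\omega_i=w_i$. By the same counting argument, some $a'\le i$ has $\sigma(a')\ge i$. Then $w_{a'}\ge\omega_i$ and $t_{\sigma(a')}\ge t_i$, with the same conclusion.

Finally, suppose both are negative and $\omega_i\ne w_i$. Then their product is at most $\omega_it_i<2\le L$. □

**Lemma 3.** *Encode $u$ at $(\xi_1,\zeta_1)$ and move it through $(\xi_2,\zeta_2),\dots,(\xi_m,\zeta_m)$. For $z\ge\zeta_m$, the resulting summary satisfies $0\le g_m(z)\le e^{-uz}$. If also $(u-\xi_i)(z-\zeta_i)\le L$ for all $i$, then*

$$g_m(z)\ge(1-me^{-L})e^{-uz}.$$

*Proof.* Let $I_i$ be the $\xi_i$-cell containing $u$, and put $c_i=\bar I_i-u$. The $c_i$ are nondecreasing, and $0\le c_i\le u-\xi_i$. Write

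$$g_0(z)=e^{-uz},\qquad g_i=R_{I_i,\zeta_i}g_{i-1},\qquad h_i(z)=e^{\bar I_iz}g_{i-1}(z).$$

We claim that every Taylor coefficient of $h_i$ at $\zeta_i$ lies between zero and the corresponding coefficient of $e^{c_iz}$. This holds for $h_1=e^{c_1z}$. For the induction, observe that

$$h_{i+1}=e^{(c_{i+1}-c_i)z}\,\mathrm{Tay}_{d,\zeta_i}[h_i].$$

Truncation preserves both bounds. Coefficientwise inequalities between entire functions are also preserved by moving the center to the right and by multiplying by $e^{cz}$ with $c\ge0$. This proves the claim.

It follows that $g_i(z)\ge0$. With $\mu=c_i(z-\zeta_i)$, the discarded terms satisfy

$$0\le g_{i-1}(z)-g_i(z)\le e^{-uz}e^{-\mu}\sum_{k>d}\frac{\mu^k}{k!}\le e^{-uz}\,2^{-d}e^{\mu}.$$

The left inequality gives $g_m(z)\le e^{-uz}$. Under the additional hypothesis, $\mu\le L$, so $2^{-d}e^\mu\le(e/8)^L\le e^{-L}$. Summing over $i$ finishes the proof. □

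### 5.2 Complexity

**Lemma 4.** *The recursion (9) gives $\Phi_{N+1}[\infty]=\widehat Z$. This number can be computed within a factor $e^{\delta}$ in the time stated in Theorem 1.*

*Proof.* Fix $\mathbf t$. During Steps $1,\dots,N$, the polynomial $\Phi$ equals

$$\sum_M\ \prod_{(a,j)\in M}B_{aj}\prod_{a\text{ unmatched}}\langle a\rangle\prod_{j\text{ unmatched}}[j],$$

where $M$ ranges over the partial matchings between the objects and slots introduced so far. Indeed, a substitution moves every unmatched summary of the corresponding type. In (b) and (d), the multiplication leaves the new element unmatched. By the product rule, the derivative matches it to each unmatched element of the other type, with coefficient $B_{aj}$.

Step $N+1$ matches the remaining objects. Taking the constant term retains exactly the perfect matchings, and so gives $\operatorname{per}B(\mathbf t)$. By linearity, (9) computes (8).

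We next count labels. By (5) and (7), retained non-singleton object cells have lengths in $[\eta\omega_i/8,\,2K\omega_i]$. Retained non-singleton slot cells have lengths in $[\eta t_i/8,\,t_i]$. There are at most three cells of each dyadic length. Thus the total number of variables is at most

$$D=O\big(d\log(K/\eta)\big)=O\big(\log^2(n/\varepsilon)\big).$$

Every polynomial has degree at most $2n$, and hence at most $(2n+1)^D$ coefficients. Each step takes a number of arithmetic operations polynomial in this bound. The recursion applies at most $(N+1)|T|^2$ steps, and $|T|$ is polynomial in $1/\varepsilon$ and the input length. The total operation count $J$ therefore satisfies the stated bound.

It remains to control precision. The constants in encodings, moves, evaluations and the $q_a$ are sums of terms $\lambda e^{\kappa}$, with rationals $\lambda\ge0$ and $\kappa$ of polynomial length. The rest of the computation only adds and multiplies nonnegative numbers. Each term in the expanded output is a product of $O(n^2)$ constants, since at most $2n$ summaries are each moved at most $n$ times. Such a term is affected by $O(n^2J)$ roundings. Floating-point arithmetic with $O(\log(nJ/\delta))$ significant bits and exponents of polynomial length therefore gives the required accuracy. □

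*Proof of Theorem 1.* Lemma 3 gives $0\le B_{aj}\le A_{aj}$ for all pairs, and replacing a summary by zero preserves these bounds. Hence $\widehat Z\le Z\le P(\Pi)$.

Let $(a,j)$ be relevant. For $r(a)\le i\le j$ we have

$$\omega_i\le w_a\le2K/t_j\le2K/t_i\le2K\omega_i,$$

so the summary that defines $B_{aj}$ is never replaced by zero. For both types of summary, the additional hypothesis of Lemma 3 is exactly (11). Thus $B_{aj}\ge(1-Ne^{-L})A_{aj}$.

A product of $N$ relevant entries consequently loses at most a fraction $N^2e^{-L}\le\delta$ of its value. By Lemma 2,

$$(1-5\delta)P(\Pi)\le\widehat Z\le P(\Pi).$$

Rounding the weights and applying Lemma 4 each contribute a factor of at most $e^\delta$. The total relative error is less than $10\delta=\varepsilon$. □

### 5.3 Discussion

Theorem 1 controls relative error however small $P(\Pi)$ is. It therefore approximates every ratio in (3). For $\varepsilon\le1/2$, it also evaluates the loss (4) with additive error at most $2\varepsilon\alpha(1)$.

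The standard reduction from sampling to counting [10] gives the following consequence, including on the instances of Proposition 1.

**Corollary 1.** *An exact sample from $P(\cdot\mid\Pi)$ can be drawn in expected time $n^{O(\log^2n)}\cdot\mathrm{poly}(\text{input length})$.*

*Proof.* Here $P$ refers to the original weights. Take $\varepsilon=1/(4n)$. Fill the free positions one at a time, choosing each object with probability proportional to the estimate for the extended pinning.

The proposal probability $Q(\mathbf y)$ is a known rational number. It is within a factor $((1+\varepsilon)/(1-\varepsilon))^n<3$ of $P(\mathbf y\mid\Pi)$. If $\widehat P$ is the estimate of $P(\Pi)$, accept the proposal with probability

$$\frac{P(\mathbf y)}{4\widehat P\,Q(\mathbf y)}\in\left[\frac1{15},1\right].$$

Accepted completions have probability proportional to $P(\mathbf y)$, and the expected number of trials is at most 15. □

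## 6 Hardness Results

### 6.1 Exact Evaluation

**Theorem 2.** *Computing $P(\Pi)$ exactly is #P-hard under polynomial-time Turing reductions, even for positive integer weights bounded by a polynomial in $n$. Unless $\mathrm{FP}=\#\mathrm P$, relative error $\varepsilon$ cannot be achieved on these instances in time polynomial in $n$ and $\log(1/\varepsilon)$.*

*Proof.* Counting the perfect matchings of a simple graph is #P-hard [17]. Take a graph with vertices $1,\dots,2\nu$ and $m\ge\nu$ edges. Put $b_v=5\nu v^2+v$ and $R=5b_{2\nu}$. The sum $b_u+b_v$ determines $u+v$ and $u^2+v^2$, and hence determines $\{u,v\}$.

Create a free object of weight $b_v$ for each vertex, and one of weight $R-b_u-b_v$ for each edge $\{u,v\}$. Three vertex objects weigh less than $R$, and two edge objects weigh more than $R$. Thus three free objects have total weight $R$ exactly when they are an edge and its endpoints. Let $\Sigma$ be the total free weight.

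The list starts with $\nu$ blocks, each consisting of three free positions followed by two pins. Block $\nu+1$ consists of the other $m-\nu$ free positions followed by one pin. For a parameter $\theta$, choose the pinned weights so that the total pinned weight at or below the first and second pins of block $k$ is, respectively,

$$\lambda_k=(2\nu+3-2k)\theta+\frac1\theta,\qquad\rho_k=(2\nu+2-2k)\theta-(\Sigma-kR).$$

For every integer $\theta\ge\Sigma+\nu R+2$, we have $\lambda_1>\rho_1>\lambda_2>\dots>\lambda_{\nu+1}>0$. All pinned weights are then positive.

Write $W_p=c_p(\theta)+z_p$, where $z_p\in\{0,\dots,\Sigma\}$ is the free weight at or below position $p$. At the second pin of block $k$ we have $c_p=\rho_k$. At each of the other $n-\nu$ positions, $c_p$ is one of the $\lambda_k$. Exact values of $P(\Pi)$ give values of the rational function

$$\Gamma(\theta)=\frac{P(\Pi)}{\prod_aw_a}=\sum_{\text{completions}}\ \prod_p\frac1{c_p(\theta)+z_p}.$$

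Multiplying $\Gamma$ by $\prod_p\prod_{z=0}^{\Sigma}\big(\theta(c_p(\theta)+z)\big)$ gives a polynomial of degree at most $2n(\Sigma+1)$. Hence polynomially many evaluations at polynomially bounded integers determine $\Gamma$ by interpolation. In each evaluation, multiplying all weights by $\theta$ makes them polynomially bounded integers without changing the model.

Now let $\theta\to0$ in this rational function. A factor containing $\lambda_k$ is $\theta(1+O(\theta))$. The factor containing $\rho_k$ equals $1/((2\nu+2-2k)\theta)$ if $z_p=\Sigma-kR$, and is bounded otherwise.

All $\nu$ poles occur exactly when each of the first $\nu$ triples has weight $R$. Every perfect matching gives $\nu!\,6^\nu(m-\nu)!$ such completions, and there are no others. Since $\prod_{k=1}^{\nu}(2\nu+2-2k)=2^\nu\nu!$, we obtain

$$\lim_{\theta\to0}\theta^{2\nu-n}\Gamma(\theta)=3^\nu(m-\nu)!\cdot\#\{\text{perfect matchings}\}.$$

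This proves the first statement.

For integer weights, the $W_p$ are distinct positive integers that are at most $W$. Thus $W!\,P(\Pi)$ is an integer, and relative error $1/(3\,W!)$ determines it. As $\log W!$ is polynomial in $n$, the second statement follows. □

### 6.2 Two Allowed Positions

**Theorem 3.** *Suppose each object has a list of at most two allowed positions. For every fixed integer $c\ge1$, it is NP-hard to approximate, within a factor $2^{n^c}$, the probability that all objects occupy allowed positions.*

*Proof.* We reduce from maximum cut in unweighted graphs, which is NP-hard [6]. For each edge $\{u,v\}$, write the clauses $u\vee\neg v$ and $\neg u\vee v$. If there are $m$ clauses, an assignment satisfies $m$ minus the size of its cut. It suffices to find the minimum number $\kappa^*$ of satisfied clauses.

Set $M=4m+3$, $n=m(M+4)$ and $Q=2^{n^{c+2}}$. Divide the list into $m$ consecutive zones, one per clause. Each zone has two early positions, $M$ middle positions and two late positions. Pin objects of weight 1 in the middle positions.

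Each literal of clause $k$ owns one early and one late position in zone $k$. Create a heavy object of weight $Q^{m+1-k}$ that is allowed in these two positions. For a positive literal, call the late position *true* and the early position *false*. For a negative literal, reverse these names.

Order the occurrences of each variable cyclically. For each occurrence, create an object of weight 1 that is allowed in its true position and in the false position of the next occurrence. The allowed object-position pairs for one variable form an even cycle. Its two perfect matchings put all heavy objects in true positions or all in false positions. Hence allowed rankings correspond to assignments, and a heavy object is late exactly when its literal is satisfied.

Consider a position $p$ in zone $k$. The largest weight at or below $p$ is $Q^{m+1-k}$ if a heavy object of that zone lies at or below $p$, and is $Q^{m-k}$ otherwise. Moreover, $W_p$ lies between this weight and $n$ times this weight. The first case occurs at two positions of the zone if the clause is unsatisfied, and at $M+3$ or $M+4$ positions if it is satisfied.

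Put $C=(M+4)\sum_{k=1}^m(m-k)$. An assignment that satisfies $\kappa$ clauses therefore has

$$Q^{C+M\kappa}\le\prod_pW_p\le n^nQ^{C+M\kappa+4m}.$$

By (1), the required probability divided by $\prod_aw_a$ lies between

$$n^{-n}Q^{-C-M\kappa^*-4m}\qquad\text{and}\qquad n^nQ^{-C-M\kappa^*}.$$

Since $Q>n^n2^{n^c}$, an approximation within a factor $2^{n^c}$ locates $M\kappa^*$ in an interval of length $4m+2<M$. It therefore determines $\kappa^*$. □

## 7 Conclusion

We studied the any-order decompositions that motivate p-ListMLE. Their factors are #P-hard to compute exactly, and local sampling can take exponential time. Nevertheless, all of them can be approximated deterministically in quasi-polynomial time, for arbitrary scores. In particular, approximation with inverse-polynomial error is not NP-hard unless NP has quasi-polynomial algorithms. Allowing two positions per object makes it NP-hard.

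The algorithm establishes a complexity bound and is not intended for practical list lengths. We have not obtained polynomial running time, and whether a fully polynomial approximation scheme exists remains open.
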